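\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\Mc}{\boldsymbol{M}^{\mathsf{c}}}
\newcommand{\Ms}{\boldsymbol{M}^{\mathsf{s}}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{\LARGE \bf Group Testing with Probabilistic Measurements:\\
A Proof without Disjunct Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Group testing locates a few infected members of a large population
  by testing pools instead of individuals. Cheraghchi, Hormati, Karbasi
  and Vetterli studied a version in which an infected member
  contaminates a pool only with probability $p$. Their main theorem
  states that a random design with $m=O(k^2(\log n)/p^2)$ tests,
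  together with a simple distance decoder, identifies any set of at
  most $k$ infected people among $n$. Its proof goes through an
  adversarial model and error-tolerant disjunct matrices.

  We give a direct proof that consists of computing a mean, applying
  Markov's inequality once, and taking one union bound. It yields error
  probability $n^{-k}$ for all infected sets simultaneously. The
  constant in the bound on $m$ is absolute, whereas the earlier
  argument loses a further factor $1/p$. The same calculation gives the
  companion theorem on explicit designs with $m=O(k^2(\log^2 n)/p^2)$.
\end{abstract}

\section{Introduction}

Imagine that a disease has reached a handful of people in a large city,
and that testing everyone is too expensive. Dorfman~\cite{Dor} observed
that many tests can be saved by examining pooled samples, since one
negative result clears a whole pool. The subject that grew out of this
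observation is \emph{group testing}; see~\cite{AJS} for its history and
applications.

Cheraghchi, Hormati, Karbasi and Vetterli~\cite{CHKV} considered pools
formed by \emph{agents}. Each agent meets a list of people fixed in
advance and is tested afterwards. A meeting with a sick person passes
on the disease only with some probability, so a negative result no
longer clears anyone. In compressed sensing terms, a sparse vector is
measured by a randomly thinned copy of the matrix that the decoder
holds.

Negative results are still informative in bulk, because a sick person
tends to meet fewer negative agents than a healthy person does. The
decoder of~\cite{CHKV} counts these agents and compares the count with
a threshold. The purpose of this note is to show that the expected
value of this count is all one needs to know in order to prove their
theorem.

\section{Problem Setting and Summary of the Results}

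There are $n\ge2$ people and $m$ agents. The infected people form the
support of a vector $\vx\in\{0,1\}^n$ that is \emph{$k$-sparse},
meaning that it has at most $k$ ones, where $1\le k\le n$. The
$m\times n$ \emph{contact matrix} has $\Mc_{ri}=1$ if agent $r$ meets
person $i$, and $\Mc_{ri}=0$ otherwise. We write
\[
  C_i:=\{r:\Mc_{ri}=1\}
\]
for the set of agents who meet $i$. The \emph{sampling matrix} $\Ms$
keeps each one of $\Mc$ independently with probability $p\in(0,1]$ and
has zeros elsewhere. The outcome is the boolean product
$\vy=\Ms\cdot\vx$. Thus agent $r$ is positive ($y_r=1$) exactly when
$\Ms_{rj}=1$ for some infected $j$. The decoder of~\cite{CHKV} sees
$\Mc$ and $\vy$, uses a threshold $e$, and runs in time $O(mn)$.

\vspace{2mm}
\noindent\textbf{Distance decoder:} Report person $i$ as infected
exactly when
\[
  D_i:=|\{r\in C_i: y_r=0\}|\le e .
\]

By the \emph{error probability} we mean the probability, over $\Mc$ and
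$\Ms$, that there \emph{exists} a $k$-sparse $\vx$ that is decoded
incorrectly. In particular, the infected set may be chosen after both
matrices are drawn, and its exact size is unknown to the decoder.

\begin{example}
  Let $p=1/2$. Suppose that everyone meets $800$ agents and that any
  two people share at most $400/k$ of them. An infected person
  contaminates $400$ agents on average, so $\E D_i\le400$. The agents
  of a healthy person have at most $400$ meetings with infected people,
  of which half transmit on average, so $\E D_i\ge600$. The threshold
  $e=500$ separates the two means.
\end{example}
\vspace{2mm}

The main result of~\cite{CHKV} is its Theorem~7. It takes the entries
of $\Mc$ to be independent and equal to one with probability
$\alpha/k$, for a suitable $\alpha$, and asserts that the distance
decoder has error probability $n^{-\Omega(k/\log k)}$ with
$m=O(k^2(\log n)/p^2)$ agents. In Section~\ref{sec:stoch} we turn the
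example into a general estimate. In Section~\ref{sec:prob} we read off
the theorem, with $\alpha=1/2$, an absolute constant in $m$, and error
probability $n^{-k}$. In Section~\ref{sec:expl} we read off the
explicit counterpart \cite[Theorem~9]{CHKV}.

The original proof rests on \emph{$(k,e)$-disjunct} matrices, in which
each $C_i$ has more than $e$ elements outside the union of any $k$
others. It shows that the decoder for such a matrix withstands an
adversary, reduces random contamination to that adversary, and applies
Chernoff bounds to the column weights, to the numbers of erased
entries, and to the numbers of uncovered entries. The shortest earlier
proof that we know is in the journal version~\cite[Proposition~3 and
Theorem~4]{CHKVj}. It dispenses with the column weights, but retains
disjunctness, the adversarial analysis of the decoder, and two Chernoff
estimates, each with its own union bound. Both proofs need
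$(1-\alpha/k)^k>1-p$, which forces $\alpha=O(p)$ for small $p$. The
constant in~\cite{CHKV} therefore hides a factor $1/p$, and
\cite{CHKVj} states its bounds with $p^3$ in the denominator. Our proof
has no intermediate model or matrix property to establish with high
probability, and it does not lose this factor.

Several ideas used here come from earlier work. Decoding each person
separately, with the error averaged over both design and noise, goes
back to Malyutov and Mateev~\cite{MM}; see also~\cite{SC}. Closest to
our argument are the analyses of threshold decoders by Chan, Che, Jaggi
and Saligrama~\cite{CCJS} for flipped outcomes, and by Arpino, Grometto
and Bandeira~\cite{AGB} for the present model. The latter obtain
$O(k(\log n)/p)$ tests for one random infected set of size
$k=\Theta(n^\theta)$. Both papers use a threshold proportional to
$|C_i|$, condition on $|C_i|$, and estimate the two kinds of error
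separately. Cheng, Jaggi and Zhou~\cite{CJZ} treat more general noise
when the number of infected people is known exactly, and Atia and
Saligrama~\cite{AS} obtained the dependence $1/p^2$ without an
efficient decoder. Comparing column weights with pairwise overlaps is
the method of Kautz and Singleton~\cite{KS}, and
calculation~\eqref{eq:markov} below is the exponential moment method of
Bernstein and Chernoff~\cite{Che}. What we add is the observation that,
for the fixed threshold of the distance decoder, one unconditioned
estimate covers both kinds of error and both designs, and is small
enough to be summed over all inputs.

\section{Stochastic Setting}\label{sec:stoch}

The following proposition contains the whole argument. A deterministic
matrix counts as having independent rows.

\begin{prop}\label{prop:main}
  Suppose that $\Mc$ has independent rows and that, for some $w>0$ and
  all $i\ne j$,
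  \begin{equation}\label{eq:hyp}
    \E|C_i|=w,\qquad \E|C_i\cap C_j|\le \frac{w}{2k}.
  \end{equation}
  Let $e:=(1-3p/4)w$. Then, for each $k$-sparse $\vx$ and each $i$, the
  distance decoder misjudges $i$ with probability at most
  $\exp(-p^2w/64)$. If $w\ge256\,k(\ln n)/p^2$, its error probability
  is at most $n^{-k}$.
\end{prop}

\begin{proof}
  Fix $\vx$ and $i$. The count $D_i$ is a sum of independent
  indicators, one for each row. Let $\mu_1,\dots,\mu_m$ be their means
  and $\mu:=\sum_r\mu_r$.

  If $i$ is infected, then $i$ alone contaminates $pw$ agents of $C_i$
  on average, so $\mu\le w-pw$. If $i$ is healthy, then each of the at
  most $k$ infected people contaminates at most $pw/(2k)$ agents of
  $C_i$ on average, so $\mu\ge w-pw/2$. The threshold $e$ is the
  midpoint of these two bounds.

  Put $t:=p/8$ if $i$ is infected and $t:=-p/8$ if $i$ is healthy. In
  both cases
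  \[
    t(\mu-e)\le-\frac p8\cdot\frac{pw}4=-2t^2w,
    \qquad \frac{e}{1+t}\le w,
  \]
  and a wrong decision implies $(1+t)^{D_i-e}\ge1$. By Markov's
  inequality, independence, and $1+u\le\exp(u)$, its probability is at
  most
  \begin{align}
    \E(1+t)^{D_i-e}
    &=\Big(1-\frac{t}{1+t}\Big)^{e}\prod_{r=1}^m(1+t\mu_r)\notag\\
    &\le\exp\Big(t(\mu-e)+\frac{t^2e}{1+t}\Big)\label{eq:markov}\\
    &\le\exp(-t^2w)=\exp(-p^2w/64).\notag
  \end{align}

  If $w\ge256\,k(\ln n)/p^2$, this is at most $n^{-4k}$. There are at
  most $n(n+1)^k\le n^{3k}$ pairs $(\vx,i)$, and a union bound over
  them completes the proof.
\end{proof}

\section{Probabilistic Design}\label{sec:prob}

Let each agent meet each person independently with probability
$1/(2k)$. This is the design of~\cite{CHKV} with $\alpha=1/2$, and
their main theorem follows at once.

\begin{theorem}\label{thm:prob}
  If $m\ge512\,k^2(\ln n)/p^2$, then the probabilistic design, under
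  the distance decoder with $e=(1-3p/4)m/(2k)$, has error probability
  at most $n^{-k}$.
\end{theorem}

\begin{proof}
  We have $\E|C_i|=m/(2k)$ and $\E|C_i\cap C_j|=m/(2k)^2$. Apply
  Proposition~\ref{prop:main} with $w=m/(2k)$.
\end{proof}

\vspace{2mm}
The contact matrix can also be drawn once and reused. The error
probability conditioned on $\Mc$ has mean at most $n^{-k}$. Hence, with
probability at least $1-n^{-k/2}$, the matrix drawn has error
probability at most $n^{-k/2}$ over the contaminations alone.

\vspace{2mm} {\it Remark:} The refinement with $\log(n/k)$ mentioned
in~\cite{CHKV} needs only a better count. Each pair $(\vx,i)$ fails
with probability at most $\exp(-p^2m/(128k))$. The number $N$ of
$k$-sparse vectors satisfies $N\ge n$ and
$N(k/n)^k\le(1+k/n)^n\le3^k$, so there are at most $(3n/k)^{2k}$ pairs.
Thus $m\ge384\,k^2\ln(3n/k)/p^2$ gives error probability at most
$(3n/k)^{-k}$. For one fixed $\vx$ there are only $n$ pairs, and
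$m\ge256\,k(\ln n)/p^2$ gives failure probability at most $1/n$. This
replaces $p^3$ by $p^2$ in both bounds of~\cite[Theorem~4]{CHKVj}.

\vspace{2mm} {\it Remark:} Like the theorem it reproves,
Theorem~\ref{thm:prob} concerns random contamination. The disjunctness
that~\cite{CHKV} establishes along the way is in fact false for our
parameters when $p\le1/2$ and $k<n$. The number of elements of $C_i$
outside $k$ given other sets is binomial with mean
$(1-\frac1{2k})^kw<0.61w$, while $e\ge0.625w$. By Chebyshev's
inequality, $\Mc$ is $(k,e)$-disjunct with probability only $O(1/w)$.
Disjunctness asks too much because it discounts an infected person's
own contacts by the factor $p$, but counts in full the contacts that
mask a healthy person. In Proposition~\ref{prop:main} both carry the
factor $p$, which is why $\alpha$ need not depend on $p$.

\section{Explicit Design}\label{sec:expl}

Condition~\eqref{eq:hyp} can be met without randomness. As
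in~\cite{CHKV}, we use the polynomial construction of Kautz and
Singleton~\cite{KS}. We reach the required column weight by the
familiar device of repeating tests.

\begin{theorem}\label{thm:expl}
  There is an explicit contact matrix with $m=O(k^2(\log^2n)/p^2)$ rows
  for which the distance decoder has error probability at most
  $n^{-k}$.
\end{theorem}

\begin{proof}
  Let $d:=\lceil\log_2n\rceil$ and $R:=\lceil128/p^2\rceil$, and let
  $\ell$ be the power of two with $2kd\le\ell<4kd$. Give person $i$ the
  polynomial $f_i$ over $\F_\ell$ of degree less than $d$ whose
  coefficients are the binary digits of $i-1$. For each
  $(a,b)\in\F_\ell^2$, let $R$ agents meet exactly those $i$ with
  $f_i(a)=b$. This uses $m=R\ell^2<16Rk^2d^2$ agents.

  Every $C_i$ has size $w:=R\ell\ge256\,k(\ln n)/p^2$. Two distinct
  polynomials $f_i,f_j$ agree at fewer than $d$ points, so
  $|C_i\cap C_j|<Rd\le w/(2k)$. Proposition~\ref{prop:main} applies.
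\end{proof}

\vspace{2mm} {\it Remark:} One more factor of $p$ is saved by counting
positive agents. Under~\eqref{eq:hyp}, the count $P_i:=|C_i|-D_i$ is a
sum of independent indicators, with mean at least $pw$ for infected $i$
and at most $pw/2$ for healthy $i$. Report $i$ when $P_i\ge3pw/4$.
Repeat~\eqref{eq:markov} with $P_i$ and $3pw/4$ in place of $D_i$ and
$e$, taking $t=-1/8$ for infected $i$ and $t=1/8$ for healthy $i$. The
exponent is at most $-pw/32+pw/64=-pw/64$. For this rule, both theorems
therefore hold with $p$ in place of $p^2$. In the explicit design
$|C_i|=w$ exactly, so the rule is the distance decoder itself, and
Theorem~\ref{thm:expl} holds with $m=O(k^2(\log^2n)/p)$.

\end{document}
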